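\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
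\newcommand{\appref}[1]{Appendix~\ref{#1}}

\title{SGD on a Looped ReLU Network Learns a Single Neuron\\ Under Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yehudai and Shamir showed that gradient methods on one ReLU neuron cannot learn another such neuron without assumptions on the input distribution. We show that a change of architecture removes these assumptions. We take a randomly initialized two-layer ReLU network, run it in a loop on its own output, and train it by SGD on the squared loss, using normalized or truncated backpropagation. It learns a single neuron under \emph{every} distribution on the unit ball, with width, depth and number of steps polynomial in the inverse accuracy and independent of the dimension. The labels may be noisy, and the unknown activation may be any Lipschitz function with a bounded number of monotone pieces. With exact labels and a small dead zone in the loss, the same network learns every constant-size ReLU network in quasi-polynomial time. We also show that a two-layer network in the mean-field scaling, with fixed output weights and no loop, can fail on a single neuron even at exponential width.
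\end{abstract}

\section{Introduction}

The single neuron $\bx\mapsto\sigma(\bv^\top\bx)$ has become a standard test of our understanding of neural network training. The learner receives examples $(\bx,y)$, where $\bx$ is drawn from an unknown distribution $\Dcal$ and $\E[y\mid\bx]=f^*(\bx):=\sigma(\bv^\top\bx)$. It has to find a predictor $f$ with small error
\begin{equation}\label{eq:objective}
F(f):=\E\left[(f(\bx)-f^*(\bx))^2\right].
\end{equation}

For monotone Lipschitz $\sigma$, special-purpose algorithms solve this problem under every bounded distribution \cite{KS09,KKKS11}. Much less is known about training a neural network. Yehudai and Shamir \cite{YS20} constructed a distribution on which gradient methods fail with overwhelming probability when both the student and the target are one ReLU neuron. Accordingly, the existing positive results assume that $\Dcal$ is Gaussian or well spread, or else that $\sigma'$ is bounded away from zero, which excludes the ReLU. This leaves a basic question: can gradient training of a randomly initialized ReLU network learn a single neuron in polynomial time, whatever the bounded input distribution?

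We answer this question positively, for a network that receives its own current prediction as one extra input. Our contributions are as follows:
\begin{itemize}
\item In \secref{sec:width} we examine two simple remedies. The first is over-parameterization, and we show that the failure found in \cite{YS20} persists for two-layer networks of exponential width. The second is a small leak in the student's activation, which works when the target is known to be a ReLU.
\item In \secref{sec:key} we prove our key technical result. SGD on a looped ReLU network makes the residual nearly orthogonal to a rich family of functions of the input \emph{and of the network's own prediction}. This holds for arbitrary bounded data.
\item In \secref{sec:main} we prove our main theorem. If $\sigma$ is $R$-Lipschitz and has at most $k$ monotone pieces, then with high probability SGD reaches error $\epsilon$ with width, depth and number of steps $(R/\epsilon)^{O(k^2)}$, under every distribution on the unit ball. The activation is not known to the learner. The case $k=1$ contains all monotone activations, and $k=2$ contains GELU, SiLU and the absolute value.
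\item In \secref{sec:networks} we treat targets with several neurons. For exact labels, the same network learns every ReLU network of constant size, with arbitrary wiring, in quasi-polynomial time and under every distribution on the ball.
\end{itemize}

\subsection{Related Work}

Isotron and GLMtron \cite{KS09,KKKS11} learn monotone neurons under every bounded distribution. Gollakota et al.\ \cite{GGKS23} extended this to arbitrary labels using calibrated multiaccuracy. These are dedicated algorithms, and they use monotonicity. Our subject is what gradient training of a generic network can do.

For a one-neuron student, \cite{YS20} proved convergence when the two-dimensional marginals of $\Dcal$ are spread around the origin. Vardi et al.\ \cite{VYS21} added a bias and obtained high-probability guarantees, and \cite{FCG20,DKTZ22} allowed adversarial labels. Non-monotone activations were treated for Gaussian inputs by Wu \cite{Wu22} and for product distributions by Young \cite{Young26}. The distribution-free guarantees in \cite{YS20,FCG20} require a positive lower bound on $\sigma'$.

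Xu and Du \cite{XD23} proved that an over-parameterized student learns a ReLU neuron under Gaussian inputs. Failures of wide networks on other targets appear in \cite{HS22,BF24}. The kernel regime does not give a polynomial guarantee, since fixed features need exponential resources to approximate one biased ReLU of polynomial norm \cite{YS19,KMS20}. In particular, the distribution-free kernel algorithm of Goel et al.\ \cite{GKKT17} is exponential in the inverse accuracy.

Barzilai \cite{Bar26} and Chen et al.\ \cite{CLW26} recently showed that gradient training can beat fixed features in the distribution-free setting. They use specially chosen Boolean classes and budgets that are superpolynomial in the input dimension. Abbe and Sandon \cite{AS20} showed that SGD can emulate any learning algorithm if the algorithm is encoded in the network and its initialization. Our initialization is Gaussian in the hidden layer and zero in the output layer.

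Output feedback goes back to Jordan \cite{Jordan86}, and weight-tied depth is used in equilibrium and recurrent-depth models \cite{BKK19,Geiping25}. Such networks are usually trained with rescaled gradients \cite{PMB13} or truncated backpropagation \cite{Fung22,Geiping25}.

Our proofs borrow three ideas. The potential argument in \secref{sec:key} is that of \emph{defensive forecasting} \cite{VTS05,Vovk07}, in which each prediction is chosen as a root of a kernel expansion of past residuals. Our contribution there is that backpropagation through a finite loop carries out this procedure. The resulting orthogonality is a form of multicalibration \cite{HKRR18}, which is known to yield accurate regression under a weak learning condition \cite{GHKRS23}. B{\l}asiok et al.\ \cite{BGHKN24} showed that loss \emph{minimizers} over large networks are multicalibrated, without analyzing training. Finally, \secref{sec:networks} uses rational approximation in the manner of \cite{Newman64,BRS95,KS08,Tel17}.

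\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Vectors are bold-faced. We write $[z]_+=\max\{0,z\}$, and $\clip(z)$ is the point of $[-2,2]$ closest to $z$. The letters $c,C$ denote small and large positive absolute constants, which may change between occurrences. For a polynomial $P(\bx)=\sum_j\inner{A_j,\bx^{\otimes j}}$ with symmetric tensors $A_j$, let $\norm{P}=\sum_j\norm{A_j}_F$. This norm is submultiplicative, and it bounds $|P|$ on the unit ball.

\textbf{Data.} The examples $(\bx_t,y_t)$ are i.i.d., with $\norm{\bx_t}\le1$ and $|y_t|\le1$.

\textbf{Looped Network.} The parameters are $\theta=(\ba,(\bw_i,u_i,b_i)_{i\le m})$. They define a two-layer block
\[
N_\theta(\bx,z)=\frac1{\sqrt m}\sum_{i=1}^m a_i\left[\bw_i^\top\bx+u_i\clip(z)+b_i\right]_+ .
\]
The block is applied $L$ times, with a residual weight $\kappa\in(0,1)$:
\begin{equation}\label{eq:loop}
z_0=0,\qquad z_{l+1}=(1-\kappa)z_l+\kappa\left(\zeta+N_\theta(\bx,z_l)\right),\qquad f_\theta(\bx,\zeta)=z_L .
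\end{equation}
Here $\zeta$ is uniform on $[-1,1]$ and is drawn once per example. It can be viewed as a random guess that the block corrects. Since $\clip$ can be written with two ReLUs, this is a residual ReLU network with shared weights. We write $F(\theta)$ for the error of $\clip(f_\theta)$ in \eqref{eq:objective}, with the expectation taken over $\bx$ and $\zeta$.

\textbf{Gradients.} Derivatives are computed by the chain rule. At a kink, the ReLU and $\clip$ may be assigned any derivative in $[0,1]$.

\textbf{Algorithms.} We initialize $\theta_1$ with $\ba=\mathbf 0$ and independent $\bw_i\sim\mathcal N(0,s^2I)$ and $u_i,b_i\sim\mathcal N(0,1)$. At step $t=1,\dots,T$ we compute $f_t=f_{\theta_t}(\bx_t,\zeta_t)$ and update all parameters by
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\eta\,\rho_t\,\bd_t .
\end{equation}
The scalar $\rho_t$ is the derivative of the loss, so $\rho_t=f_t-y_t$ for the squared loss. Our results hold for both of the following directions:
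\begin{itemize}
\item \textbf{Normalized backpropagation}: $\bd_t=\nabla_\theta f_t/\norm{\nabla_\theta f_t}$, using the exact gradient through all $L$ passes (and $\bd_t=\mathbf 0$ if it vanishes).
\item \textbf{Truncated backpropagation}: $\bd_t=\nabla_\theta N_{\theta_t}(\bx_t,z_{L-1})$, with $z_{L-1}$ held fixed. Up to the factor $\kappa$, this is the gradient through the last pass.
\end{itemize}

\section{Width Alone Does Not Remove the Distributional Assumptions}\label{sec:width}

\subsection{Wide Two-Layer Networks Can Fail}

In the example of \cite{YS20}, the student is inactive on many inputs at initialization. A few extra neurons would cover these inputs, so one might hope that width removes the problem. However, training can itself switch off every useful neuron on an input.

Consider the network $f(\bx)=\frac1m\sum_{i=1}^m a_i[\bw_i^\top\bx]_+$ on $\reals^{d+1}$, with arbitrary fixed signs $a_i\in\{\pm1\}$. A gradient flow is an absolutely continuous curve with $\dot\bw_i=-\nabla_{\bw_i}F$ at almost every time.

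\begin{theorem}\label{thm:width}
For every $d$ there are a distribution on the unit ball and a target $[\bv^\top\bx]_+$ with $\norm\bv=1$ for which the following holds. Let $d\le m\le e^{cd}$ and $0<\beta\le1/\sqrt d$, and initialize $\bw_i\sim\mathcal N(0,\beta^2I)$ independently. With probability at least $1-Ce^{-cd}$, every gradient flow has $F\ge c/d$ at all times.
\end{theorem}

\begin{proof}
Index the coordinates by $0,\dots,d$, and set
\[
\bar\be=\frac1{\sqrt d}\sum_{j=1}^d\be_j,\qquad \bv=\frac{\be_0+\bar\be}{\sqrt2},\qquad \bx_*=\frac45\be_0-\frac35\bar\be,\qquad \lambda=10^{-6}.
\]
Give mass $1/(d+\lambda)$ to each of $\be_1,\dots,\be_d$ and mass $\lambda/(d+\lambda)$ to $\bx_*$. The labels are $1/\sqrt{2d}$ and $y_*=1/(5\sqrt2)$, respectively. Let $r_j$ and $r_*$ denote the label minus the prediction at these points.

By Gaussian concentration, Hoeffding's inequality and a union bound, three properties hold at initialization with the stated probability. Every neuron has $|\bw_i^\top\bx_*|\le\lambda$. Every neuron has at least $d/3$ positive coordinates $j\ge1$. Finally, $\frac1m\sum_i[w_{ij}]_+\le\beta/2$ for all $j\ge1$. In particular, $r_j(0)\ge0.2/\sqrt d$, and initially $\sum_jr_j^2+\lambda r_*^2\le2$.

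Let $p_{ij},p_{i*}\in[0,1]$ be the ReLU derivatives of neuron $i$ at $\be_j$ and $\bx_*$. After rescaling time, almost everywhere
\begin{equation}\label{eq:flow}
\dot\bw_i=a_i\Big(\sum_{j\ge1}r_jp_{ij}\be_j+\lambda r_*p_{i*}\bx_*\Big),\qquad
\dot r_j=-q_jr_j+\frac{3\lambda r_*}{5\sqrt d}\,q_j',
\end{equation}
where $q_j=\frac1m\sum_ip_{ij}^2$ and $q_j'=\frac1m\sum_ip_{ij}p_{i*}$ lie in $[0,1]$. The chain rule is valid at kinks, because an absolutely continuous function has zero derivative almost everywhere on its zero set. The loss is non-increasing, so $\lambda|r_*|\le\sqrt{2\lambda}<0.002$ at all times.

For $t\in[0,1]$, \eqref{eq:flow} gives $r_j\ge(0.2/e-0.002)/\sqrt d\ge0.07/\sqrt d$. Fix a neuron with $a_i=1$. Its positive coordinates $j\ge1$ increase during this period, so at least $d/3$ of the $p_{ij}$ equal $1$. Hence
\begin{equation}\label{eq:kill}
\frac{d}{dt}\,\bw_i^\top\bx_*=-\frac3{5\sqrt d}\sum_jr_jp_{ij}+\lambda r_*p_{i*}
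\end{equation}
is at most $-0.012$. At time $1$, all such neurons therefore have $\bw_i^\top\bx_*<0$.

As long as this remains true, we have $r_*\ge y_*>0$. Then every $r_j$ stays positive by \eqref{eq:flow}. Since $p_{i*}=0$ for these neurons, \eqref{eq:kill} is non-positive, so by continuity they never become active on $\bx_*$ again. Thus $f(\bx_*)\le\lambda$ at all times, and $F\ge\lambda(y_*-\lambda)^2/(d+\lambda)$.
\end{proof}

\subsection{A Leak Suffices if the Target Is Known to Be a ReLU}

The difficulty above is that the student must be flat on some inputs, and there it receives no gradient. For a ReLU target, a very small slope repairs this. The following variation on the distance argument of \cite{YS20} is proved in \appref{app:width}.

\begin{theorem}\label{thm:leak}
Let $y_t=[\bv^\top\bx_t]_+$ with $\norm\bv\le1$, and let $\sigma_\alpha(z)=\max\{z,\alpha z\}$, with $0<\alpha\le\frac12$ and $\sigma_\alpha'(0)=\alpha$. Plain SGD on $\frac12(\sigma_\alpha(\bw^\top\bx)-y)^2$, with step size $\eta\le1$ and any initial point $\bw_1$, satisfies
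\[
\frac1T\sum_{t=1}^T\left(\sigma_\alpha(\bw_t^\top\bx_t)-y_t\right)^2\le\alpha+\frac{\norm{\bw_1-\bv}^2}{\eta\alpha T}.
\]
\end{theorem}

This student has the shape of the target built into it. From now on, the student is the looped network of \secref{sec:prelim}, which has to learn that shape as well.

\section{With Feedback, SGD Decorrelates the Residual from the Prediction}\label{sec:key}

We first describe the gradient of the looped network. Given $\theta$ and $\bx$, let $\Bcal$ consist of $0$, $\pm2$ and the points $-(\bw_i^\top\bx+b_i)/u_i$ with $u_i\ne0$. It contains every kink of $z\mapsto N_\theta(\bx,z)$. Call $\zeta$ \emph{$\tau$-regular} if $|\zeta+N_\theta(\bx,z)-z|\ge\tau$ for all $z\in\Bcal$. A uniform $\zeta$ is $\tau$-regular with probability at least $1-(m+3)\tau$.

\begin{theorem}\label{thm:gradient}
Let $\Lambda\ge2$ bound $|N_\theta(\bx,z)|$ and $|\partial_zN_\theta(\bx,z)|$ for all $z$. Let $\kappa=1/(4\Lambda)$, $0<\tau\le1$ and $L\ge400\Lambda^4/\tau^2$. If $\zeta$ is $\tau$-regular, then $f=f_\theta(\bx,\zeta)$ satisfies $|\zeta+N_\theta(\bx,f)-f|\le\tau$ and $|z_{L-1}-f|\le\tau$. Moreover, there are a scalar $J\ge\kappa$ and a probability vector $(\pi_l)_{l<L}$ such that
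\[
\nabla_\theta f=J\sum_{l<L}\pi_l\nabla_\theta N_\theta(\bx,z_l)\qquad\text{and}\qquad\sum_{l<L}\pi_l|z_l-f|\le\tau .
\]
\end{theorem}

The loop need not be a contraction, and it may have many fixed points. The theorem says that it settles at one of them, and that the gradient is nearly a positive multiple of the gradient of one block at that point. The multiple $J$ can be very large, which is why we normalize or truncate.

For training we use the following hyperparameters, which we have not tried to optimize.

\begin{assumption}\label{assump:hyper}
$T\ge C$, $\eta=1/20$, $\kappa=1/(4T)$, $m\ge T^8$, $L\ge400m^3$ and $0<s\le1$.
\end{assumption}

Let $\mathcal H$ be the $L^2$ space of a standard Gaussian vector $(\bg,u,b)\in\reals^d\times\reals\times\reals$. The hidden layer at infinite width is the feature map
\[
\Phi(\bx,z):=\left[s\,\bg^\top\bx+u\clip(z)+b\right]_+\in\mathcal H,\qquad \tfrac12\le\norm{\Phi(\bx,z)}^2\le3 .
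\]
Set $\omega_t=1/\norm{\Phi(\bx_t,f_t)}$ for normalized backpropagation and $\omega_t=1$ for truncated backpropagation. In both cases $\omega_t\in[\frac12,2]$, and $\omega_t$ is determined before $y_t$ is seen.

\begin{theorem}\label{thm:orthogonal}
Suppose that Assumption \ref{assump:hyper} holds, and that each $\rho_t$ lies between $0$ and $f_t-y_t$. For every distribution of the examples, with probability at least $1-C/T$,
\[
\sum_{t=1}^T\rho_t^2\le100\,T\qquad\text{and}\qquad\Big\|\sum_{t=1}^T\omega_t\rho_t\,\Phi(\bx_t,f_t)\Big\|\le C\sqrt T .
\]
\end{theorem}

Both theorems are proved in \appref{app:key}. The argument for \thmref{thm:orthogonal} has three steps:
\begin{enumerate}
\item The hidden layer barely moves. By \thmref{thm:gradient}, the output vector $\ba$ is then essentially $-\eta\sum_t\omega_t\rho_t\Phi(\bx_t,f_t)$, so it suffices to bound $\norm\ba$.
\item The first-order change of $\norm\ba^2$ in one step is proportional to $-\rho_tN_{\theta_t}(\bx_t,f_t)$.
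\item The block may take large values elsewhere, but at the point where the loop settles it nearly equals $f_t-\zeta_t$. Hence $\norm\ba^2$ grows by at most a constant per step.
\end{enumerate}

\begin{remark}[The Role of Feedback]
Without the loop, the same argument decorrelates the residual only from fixed functions of $\bx$. This is the usual kernel guarantee, which is limited by the lower bounds of \cite{YS19,KMS20}. With the loop, the test function may also depend on the prediction. The features then need to represent only the side of the graph of $f^*$ on which $(\bx,z)$ lies, and not the value $f^*(\bx)$.
\end{remark}

\section{Convergence Under Every Distribution}\label{sec:main}

\begin{assumption}\label{assump:target}
$\E[y\mid\bx]=\sigma(\bv^\top\bx)$ with $\norm\bv\le1$. The function $\sigma:[-1,1]\to[-1,1]$ is $R$-Lipschitz for some $R\ge1$, and $[-1,1]$ can be divided into at most $k$ intervals on each of which $\sigma$ is weakly monotone.
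\end{assumption}

A bias or a larger weight norm can be absorbed into $\sigma$ and $R$. Some limit on oscillation is needed, in view of the hardness results for periodic neurons under Gaussian inputs \cite{Shamir18,SZB21}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{assump:hyper} and \ref{assump:target} hold. Let $0<\epsilon\le\frac12$, and take
\[
s=c\left(\frac\epsilon{4R}\right)^{2k+4},\qquad T\ge s^{-9k}.
\]
Run SGD on the squared loss, with normalized or truncated backpropagation. For every dimension and every input distribution on the unit ball, with probability at least $1-C/T$,
\[
\frac1T\sum_{t=1}^TF(\theta_t)\le\epsilon .
\]
\end{theorem}

Thus a uniformly random iterate has expected error at most $\epsilon$, and by convexity the average of the $T$ predictors has error at most $\epsilon$. The hyperparameters depend only on $k$, $R$ and $\epsilon$. For fixed $k$, training takes $d\cdot\mathrm{poly}(R/\epsilon)$ arithmetic operations.

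The proof uses two lemmas. The first says that for each level $z$, a polynomial of degree $k$ decides whether the target is below $z$.

\begin{lemma}\label{lem:levels}
Under Assumption \ref{assump:target}, for every $z\in\reals$ there is a polynomial $P_z$ of degree at most $k$, with $\norm{P_z}\le1$, such that whenever $\norm\bx\le1$ and $f^*(\bx)\ne z$,
\[
\sign(z-f^*(\bx))\,P_z(\bx)\ge\min\left\{1,\frac{|z-f^*(\bx)|}{2R}\right\}^k .
\]
\end{lemma}

The second says that the random features can combine any family of polynomials into one test function. No regularity in $z$ is required.

\begin{lemma}\label{lem:test}
Let $(P_z)_{|z|\le4}$ be polynomials of degree at most $k$ with $\norm{P_z}\le1$, where $k\ge1$ and $s\le c/k^2$. There is $\Psi\in\mathcal H$ with $\norm\Psi\le s^{-4k}$ such that, for all $\norm\bx\le1$ and $z\in\reals$, the number $H(\bx,z):=\inner{\Psi,\Phi(\bx,z)}$ is within $\nu:=e^{-1/(4s)}$ of a convex combination of the values
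\[
\left\{P_{z'}(\bx):~|z'-\clip(z)|\le2\sqrt s\right\}.
\]
\end{lemma}

Together, the lemmas give a function $H$ that has the sign of the prediction error unless this error is tiny. By \thmref{thm:orthogonal}, the residual is nearly uncorrelated with $H$, so large errors must be rare. The details are in \appref{app:main}.

\section{Beyond a Single Neuron}\label{sec:networks}

\subsection{ReLU Networks of Constant Size}

The argument above uses only the existence of the polynomials $P_z$. For a ReLU network of constant size, approximate versions of these exist with polylogarithmic degree.

\begin{assumption}\label{assump:network}
$y=f^*(\bx)=\psi_{n+1}(\bx)$, where for $j=1,\dots,n+1$,
\[
\psi_j(\bx)=\bv_j^\top\bx+\beta_j+\sum_{i<j}c_{ji}[\psi_i(\bx)]_+,\qquad \norm{\bv_j}+|\beta_j|+\sum_{i<j}|c_{ji}|\le1 .
\]
\end{assumption}

Every feedforward ReLU network with $n$ hidden neurons takes this form after its output is rescaled.

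\begin{theorem}\label{thm:networks}
Suppose that Assumptions \ref{assump:hyper} and \ref{assump:network} hold. Let $0<\epsilon\le\frac12$, and take
\[
K=\lceil\log_2(4n/\epsilon)\rceil^{Cn},\qquad s=c\,\epsilon^2/K^2,\qquad T\ge s^{-10K}.
\]
Run SGD on the loss $\frac12[\,|f-y|-\epsilon\,]_+^2$, with normalized or truncated backpropagation. For every input distribution on the unit ball, $\frac1T\sum_tF(\theta_t)\le\epsilon$ with probability at least $1-C/T$.
\end{theorem}

For fixed $n$, training takes $d\cdot\exp(\mathrm{polylog}(1/\epsilon))$ operations. The target's weights may have either sign, and need not be separated or well conditioned. The proof is in \appref{app:networks}.

\begin{remark}[Ordinary Gradient Clipping]
For exact labels, normalization can be replaced by the usual clipping of the loss gradient. Use the loss of \thmref{thm:networks}, the threshold $\kappa\epsilon/2$ and the step size $1/(10\kappa)$. This is \eqref{eq:update} with the normalized direction, where $|\rho_t|\le\epsilon$, and $\rho_t=0$ if $|f_t-y_t|\le\epsilon$. So \thmref{thm:orthogonal} applies. Its proof also gives $\norm{\nabla_\theta f_t}\ge\kappa/2$, hence $|\rho_t|=\epsilon$ whenever $|f_t-y_t|\ge2\epsilon$. The test functions used for \thmref{thm:main} and \thmref{thm:networks} then give $\frac1T\sum_t|\rho_t|=O(\epsilon^2)$, so both theorems hold with error $O(\epsilon)$.
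\end{remark}

\subsection{Limitations}

Our exponents are large, and the guarantees concern prediction, since $\bv$ need not be identifiable under an arbitrary distribution. The analysis uses shared weights, and it does not cover exact gradients that are neither rescaled nor truncated. On the negative side, \thmref{thm:width} assumes fixed output weights, no biases, and an initialization of at most the mean-field scale. Whether plain SGD on an untied, fully connected ReLU network learns a single neuron in polynomial time under every distribution remains open.

\appendix

\section{Proofs from \secref{sec:width}}\label{app:width}

\begin{proof}[Proof of \thmref{thm:leak}]
Write $a=\bw_t^\top\bx_t$, $b=\bv^\top\bx_t$, $r=\sigma_\alpha(a)-[b]_+$ and $p=\sigma_\alpha'(a)\in\{\alpha,1\}$. If $a>0$ or $b>0$, then $r$ lies between $0$ and $a-b$, so $r(a-b)\ge r^2$. Otherwise $p=\alpha$, and since $|b|\le1$,
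\[
r(a-b)=\alpha(a^2-ab)\ge\tfrac\alpha2(a^2-1)\ge r^2-\tfrac\alpha2 .
\]
In both cases $pr(a-b)\ge pr^2-\alpha^2/2$. Therefore
\[
\norm{\bw_{t+1}-\bv}^2-\norm{\bw_t-\bv}^2\le-2\eta pr(a-b)+\eta^2p^2r^2\le-\eta\alpha r^2+\eta\alpha^2 .
\]
Summing over $t$ proves the theorem.
\end{proof}

\section{Proofs from \secref{sec:key}}\label{app:key}

\begin{proof}[Proof of \thmref{thm:gradient}]
Let $S(z)=\zeta+N_\theta(\bx,z)-z$, so that $z_{l+1}=z_l+\kappa S(z_l)$. Since $|S'|\le2\Lambda$, we have $1+\kappa S'\in[\frac12,\frac32]$. The chain rule gives
\[
\nabla_\theta f=\kappa\sum_{l<L}J_l\,\nabla_\theta N_\theta(\bx,z_l),\qquad J_l=\prod_{j=l+1}^{L-1}\left(1+\kappa S'(z_j)\right)>0,\qquad J_{L-1}=1 .
\]
Set $J=\kappa\sum_lJ_l\ge\kappa$ and $\pi_l=J_l/\sum_jJ_j\le J_l$. It suffices to show that $|S(z_L)|$ and $\sum_lJ_l|z_L-z_l|$ are at most $\tau$.

Assume that $S(0)>0$, the other case being symmetric. Let $z_*$ be the smallest positive zero of $S$. It satisfies $z_*\le\Lambda+1\le2\Lambda$, and $z_*\notin\Bcal$ by regularity. The map $z\mapsto z+\kappa S(z)$ is strictly increasing and fixes $z_*$, so the sequence $z_l$ increases and stays below $z_*$.

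Let $p$ be the largest point of $\Bcal$ in $[0,z_*)$. The function $S$ is piecewise linear and positive on $[0,p]$, so regularity gives $S\ge\tau$ there. Hence $z_l\in(p,z_*)$ for all $l\ge L_0:=\lceil8\Lambda^2/\tau\rceil$. On $[p,z_*]$ we have $S(z)=\lambda(z_*-z)$, with $\tau/(2\Lambda)\le\lambda\le2\Lambda$. Put $q=1-\kappa\lambda\le1-1/L_0$.

For $l\ge L_0$ we have $z_*-z_l\le2\Lambda q^{l-L_0}$ and $J_l=q^{L-1-l}$. For $l<L_0$ we have $J_l\le2^{L_0}q^{L-L_0}$. Thus, for every $l<L$,
\[
J_l|z_L-z_l|\le2\Lambda\,2^{L_0}q^{L-1-L_0},\qquad\text{and also}\qquad|S(z_L)|\le4\Lambda^2q^{L-L_0}.
\]
Since $4\Lambda^2\le L_0$, both quantities of interest are at most $L_0L\,2^{L_0}e^{2-L/L_0}$. This expression decreases in $L$ for $L\ge L_0$. We have $L\ge4L_0^2$ and $L_0\ge32$, so it is at most $4e^2L_0^3e^{-3L_0}\le1/L_0\le\tau$.
\end{proof}

Let $\phi^0(\bx,z)\in\reals^m$ be the vector of hidden activations at initialization, divided by $\sqrt m$.

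\begin{lemma}\label{lem:kernel}
For fixed $\bx,\bx'$ in the unit ball, let
\[
\Delta(z,z')=\inner{\phi^0(\bx,z),\phi^0(\bx',z')}-\inner{\Phi(\bx,z),\Phi(\bx',z')} .
\]
Then $\E\sup_{z,z'}|\Delta(z,z')|\le C/\sqrt m$.
\end{lemma}

\begin{proof}
It suffices to consider $z,z'\in[-2,2]$. Write each activation as its value at $0$ plus the integral of its derivative. This gives
\[
\sup|\Delta|\le|\Delta(0,0)|+\int_{-2}^2|\partial_1\Delta(z,0)|\,dz+\int_{-2}^2|\partial_2\Delta(0,z')|\,dz'+\iint_{[-2,2]^2}|\partial_1\partial_2\Delta| .
\]
The first term and each integrand are absolute values of averages of $m$ centered i.i.d.\ variables with bounded variance. Each therefore has expectation at most $C/\sqrt m$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:orthogonal}]
Let $\tau=1/(mT^2)$. We work on the following event:
\begin{enumerate}
\item For every pair of training inputs $\bx_t,\bx_{t'}$, including $t=t'$, we have $\sup|\Delta|\le1/T$.
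\item At initialization, $\bu=(u_i)_{i\le m}$ satisfies $\norm\bu^2\le2m$.
\item Every $\zeta_t$ is $\tau$-regular for $(\theta_t,\bx_t)$.
\end{enumerate}
The inputs are independent of the initialization. By \lemref{lem:kernel}, Markov's inequality and a union bound, the first item fails with probability at most $CT^3/\sqrt m$. The second fails with probability at most $2/m$. The third fails with probability at most $T(m+3)\tau$, as $\zeta_t$ is independent of $(\theta_t,\bx_t)$. The total is at most $C/T$.

We prove by induction that for $t=1,\dots,T+1$,
\begin{equation}\label{eq:potential}
\norm{\ba_t}^2+\frac1{100}\sum_{t'<t}\rho_{t'}^2\le t-1,\qquad\text{and}\qquad\norm{\bd_{t'}}\le2\quad\text{for all }t'<t .
\end{equation}
This is clear for $t=1$. Assume it for some $t\le T$.

\emph{The update direction.} By Cauchy--Schwarz, $\sum_{t'<t}|\rho_{t'}|\le10T$, so $\norm{\theta_t-\theta_1}\le T$. Let $\phi_t(z)$ be the current vector of activations on $(\bx_t,z)$, divided by $\sqrt m$, so that $N_{\theta_t}(\bx_t,z)=\inner{\ba_t,\phi_t(z)}$. The input $(\bx_t,\clip(z),1)$ of the block has norm at most $\sqrt6$. Hence
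\[
\norm{\phi_t(z)-\phi^0(\bx_t,z)}\le\sqrt6\,T/\sqrt m\le1/T .
\]
By items 1 and 2, both $\phi_t(z)$ and its derivative in $z$ have norm at most $2$. Since $\norm{\ba_t}\le\sqrt T$, \thmref{thm:gradient} applies with $\Lambda=T$. Its condition on the depth holds because $400T^4/\tau^2=400m^2T^8\le L$.

The gradient of the block with respect to $\ba$ is $\phi_t(z)$. Its gradient with respect to the other parameters has norm at most $\sqrt6\norm{\ba_t}/\sqrt m\le1/T$. By \thmref{thm:gradient}, both $\sum_l\pi_l\nabla_\theta N_{\theta_t}(\bx_t,z_l)$ and $\nabla_\theta N_{\theta_t}(\bx_t,z_{L-1})$ are therefore within $C/T$ of $(\phi^0(\bx_t,f_t),\mathbf 0)$. By item 1, the norm of this last vector is within $C/T$ of $\norm{\Phi(\bx_t,f_t)}\in[1/\sqrt2,\sqrt3]$. For either algorithm, we conclude that
\begin{equation}\label{eq:direction}
\left\|\bd_t-\omega_t\left(\phi^0(\bx_t,f_t),\mathbf 0\right)\right\|\le C/T ,
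\end{equation}
and in particular $\norm{\bd_t}\le2$.

\emph{The potential.} Let $\bd_t^{a}$ be the part of $\bd_t$ that updates $\ba$. By \eqref{eq:direction} and \thmref{thm:gradient},
\[
\inner{\ba_t,\bd_t^{a}}=\omega_tN_{\theta_t}(\bx_t,f_t)+O(T^{-1/2})=\omega_t(f_t-y_t+\xi_t),\qquad|\xi_t|\le3,
\]
where we used $|y_t-\zeta_t|\le2$ and $T\ge C$. Our hypothesis on $\rho_t$ gives $\rho_t(f_t-y_t)\ge\rho_t^2$. Using $3|\rho_t|\le(\rho_t^2+9)/2$, $\eta=1/20$ and $\omega_t\in[\frac12,2]$, we get
\begin{align*}
\norm{\ba_{t+1}}^2-\norm{\ba_t}^2&\le-2\eta\omega_t\left(\rho_t^2-3|\rho_t|\right)+4\eta^2\rho_t^2\\
&\le-\eta\omega_t\rho_t^2+9\eta\omega_t+4\eta^2\rho_t^2~\le~1-\frac{\rho_t^2}{100}.
\end{align*}
This completes the induction, and \eqref{eq:potential} at $t=T+1$ gives the first claim.

For the second claim, note that $\ba_{T+1}=-\eta\sum_t\rho_t\bd_t^{a}$ and $\sum_t|\rho_t|\le10T$. By \eqref{eq:potential} and \eqref{eq:direction},
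\[
\Big\|\sum_t\omega_t\rho_t\,\phi^0(\bx_t,f_t)\Big\|\le20\sqrt T+C .
\]
By item 1, replacing $\phi^0$ with $\Phi$ changes the squared norm by at most $(\sum_t\omega_t|\rho_t|)^2/T\le400T$.
\end{proof}

\section{Proofs from \secref{sec:main}}\label{app:main}

\begin{proof}[Proof of \lemref{lem:levels}]
The set $\{t:\sigma(t)=z\}$ meets each monotone piece in an interval, so it has at most $k$ connected components. Choose one point $t_i$ in each component across which $z-\sigma$ changes sign, and let $p(t)=\pm\prod_i\frac{t-t_i}2$. For one choice of the leading sign, $p$ has the sign of $z-\sigma$ wherever the latter is non-zero. The Lipschitz condition gives $|t-t_i|\ge|z-\sigma(t)|/R$. Thus $P_z(\bx)=p(\bv^\top\bx)$ satisfies the stated inequality. Each of its factors has norm at most $1$, so $\norm{P_z}\le1$.
\end{proof}

\begin{proof}[Proof of \lemref{lem:test}]
We may assume that $|z|\le2$. Let $\gamma=\sqrt s$.

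\emph{Smoothing in the level.} Fix a smooth function $\chi\ge0$, supported on $[-1,1]$, with $\sum_{n\in\mathbb Z}\chi(t-n)=1$. Define
\[
\widetilde P_t(\bx)=\sum_{n:\,|n\gamma|\le4}\chi(t/\gamma-n)\,P_{n\gamma}(\bx)=:\sum_{j=0}^k\inner{A_j(t),\bx^{\otimes j}} .
\]
Then $\norm{\widetilde P_t}\le1$ for all $t$. For $|t|\le3$, the polynomial $\widetilde P_t$ is a convex combination of those $P_{z'}$ with $|z'-t|\le\gamma$. Each $A_j$ vanishes for $|t|\ge5$, and its first two derivatives have norm at most $C/s$.

Let $X_j$ be the $j$-fold antiderivative of $A_j$ that vanishes for $t\le-5$. For $t\ge-5$ we have $\norm{X_j''(t)}_F\le Ce^t/s$. For $j\le1$ this follows from the derivative bounds, and for $j\ge2$ from the bound $(t+5)^{j-2}/(j-2)!\le e^{t+5}$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
X_j(z')=\int_{-5}^\infty X_j''(t)\,[z'-t]_+\,dt\qquad\text{for all }z'\in\reals .
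\end{equation}

\emph{An exact representation.} Let $\mathrm{He}_j(\bg)$ be the $j$-th Hermite tensor. We use two standard identities: $\E[\mathrm{He}_j(\bg)G(\bg)]=\E[\nabla^jG(\bg)]$ for smooth $G$ whose derivatives grow polynomially, and $\E\inner{A,\mathrm{He}_j(\bg)}^2=j!\norm A_F^2$ for symmetric $A$. For $u\in[1,2]$, put
\[
B(\bg,u,t)=\sum_{j=0}^k\left(\frac us\right)^j\inner{X_j''(t),\mathrm{He}_j(\bg)},\qquad \xi=\frac{s\,\bg^\top\bx}u .
\]
The second identity gives $(\E_\bg B^2)^{1/2}\le Me^t$, with $M=(Ck/s)^{k+1}$. By \eqref{eq:taylor} and the first identity, applied entrywise,
\begin{equation}\label{eq:exact}
\int_{-5}^\infty\E_\bg\left[B(\bg,u,t)\,[z+\xi-t]_+\right]dt=\sum_j\left(\frac us\right)^j\E_\bg\inner{X_j(z+\xi),\mathrm{He}_j(\bg)}=\E_\bg\widetilde P_{z+\xi}(\bx).
\end{equation}

\emph{Truncation.} Let $\varphi$ be the standard normal density. Define
\[
\Psi(\bg,u,b)=\frac{B(\bg,u,-b/u)}{u^2\varphi(u)\varphi(b)}\qquad\text{if }u\in[1,2]\text{ and }-b/u\in[-5,3],
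\]
and $\Psi=0$ otherwise. The denominator is bounded below on this region, so $\norm\Psi\le CM\le s^{-2(k+1)}\le s^{-4k}$, using $s\le c/k^2$. Substituting $t=-b/u$ shows that $H(\bx,z)$ is the average over $u\in[1,2]$ of the integral in \eqref{eq:exact}, restricted to $t\le3$.

The variable $\xi$ is a centered Gaussian with variance at most $s^2$, so $\E[\xi-a]_+^2\le e^{-a^2/(2s^2)}$ for $a\ge0$. By Cauchy--Schwarz, the omitted part of the integral is at most
\[
M\int_3^\infty e^{t}e^{-(t-2)^2/(4s^2)}\,dt\le CMe^{-1/(8s^2)}\le e^{-1/(2s)} .
\]
Finally, $|\xi|>\gamma$ has probability at most $2e^{-1/(2s)}$. So $\E_\bg\widetilde P_{z+\xi}(\bx)$ is within $4e^{-1/(2s)}$ of the same expectation conditioned on $|\xi|\le\gamma$. The latter is a convex combination of values $P_{z'}(\bx)$ with $|z'-z|\le2\gamma$, and so is its average over $u$. The total error is at most $5e^{-1/(2s)}\le\nu$.
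\end{proof}

\begin{proof}[Proof of \thmref{thm:main}]
Our choice of $s$ satisfies $s\le c/k^2$. Apply \lemref{lem:test} to the polynomials of \lemref{lem:levels}, and note that $\nu\le\sqrt s\le\epsilon/4$. Write
\[
H_t=H(\bx_t,f_t),\qquad r_t=f_t-f^*(\bx_t),\qquad \hat r_t=\clip(f_t)-f^*(\bx_t),\qquad\mu=\left(\frac\epsilon{4R}\right)^k .
\]
Since $|f^*|\le1$, the number $\hat r_t$ has the sign of $r_t$, and $\min\{|r_t|,1\}\le|\hat r_t|\le\min\{|r_t|,3\}$. We claim that
\begin{equation}\label{eq:pointwise}
r_tH_t\ge\epsilon\mu\,\mathbf 1(|r_t|>\epsilon)-2\sqrt s-\nu|r_t| .
\end{equation}
If $|r_t|\le2\sqrt s$, this follows from $|H_t|\le1+\nu$. Otherwise, $z'-f^*(\bx_t)$ has the sign of $r_t$ for every $z'$ within $2\sqrt s$ of $\clip(f_t)$, and hence so does $P_{z'}(\bx_t)$. If moreover $|r_t|>\epsilon$, then $|z'-f^*(\bx_t)|\ge\epsilon/2$, so $|P_{z'}(\bx_t)|\ge\mu$. This proves \eqref{eq:pointwise}.

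For the squared loss we have $r_t=\rho_t+y_t-f^*(\bx_t)$. Therefore
\[
\sum_t\omega_tr_tH_t=\Big\langle\Psi,\sum_t\omega_t\rho_t\Phi(\bx_t,f_t)\Big\rangle+\sum_t\omega_tH_t\,(y_t-f^*(\bx_t)) .
\]
On the event of \thmref{thm:orthogonal}, the first term is at most $Cs^{-4k}\sqrt T\le C\sqrt s\,T$, and $\sum_t|r_t|\le12T$. The second term is a martingale with bounded increments, because $\omega_tH_t$ is a bounded function of $(\theta_t,\bx_t,\zeta_t)$. By Azuma's inequality, it is at most $C\sqrt{T\log T}\le C\sqrt s\,T$ with probability at least $1-1/T$. Multiplying \eqref{eq:pointwise} by $\omega_t$ and summing, we obtain
\[
\frac1T\sum_t\mathbf 1(|r_t|>\epsilon)\le\frac{C\sqrt s}{\epsilon\mu}\le\frac\epsilon{36},
\]
provided that the constant in the definition of $s$ is small enough. Hence $\frac1T\sum_t\hat r_t^2\le\epsilon^2+\epsilon/4\le3\epsilon/4$.

Given the history before step $t$, the expectation of $\hat r_t^2\in[0,9]$ is $F(\theta_t)$. By Azuma's inequality again, with probability at least $1-1/T$,
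\begin{equation}\label{eq:batch}
\frac1T\sum_tF(\theta_t)\le\frac1T\sum_t\hat r_t^2+C\sqrt{\frac{\log T}T} .
\end{equation}
The last term is at most $\epsilon/4$, and a union bound completes the proof.
\end{proof}

\section{Proofs from \secref{sec:networks}}\label{app:networks}

We need a version of the classical rational approximations \cite{Newman64,BRS95,Tel17} that keeps track of the coefficients.

\begin{lemma}\label{lem:rational}
In the setting of \thmref{thm:networks}, there are polynomials $G,Q$ of degree at most $K$ and norm at most $1$, such that $Q\ge e^{-K}$ and $|G/Q-f^*|\le\epsilon/4$ on the unit ball.
\end{lemma}

\begin{proof}
Let $q=\lceil\log_2(4n/\epsilon)\rceil\ge3$, and define
\[
A(t)=\prod_{i=0}^q(t+2^{-i})^{2q},\qquad U(t)=\frac{tA(t)}{2A(1)},\qquad V(t)=\frac{A(t)+A(-t)}{2A(1)},\qquad h=\frac UV .
\]
The polynomials $U,V$ have degree at most $D=2q(q+1)+1$. They have norm at most $1$, since $A$ has non-negative coefficients. Also $V\ge A(0)/(2A(1))\ge e^{-Cq^3}$, and $h(t)$ lies between $0$ and $t$.

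For $t\in[2^{-q},1]$, all the ratios $|t-2^{-i}|/(t+2^{-i})$ are at most $1$, and one of them is at most $1/3$. Hence $A(-t)\le9^{-q}A(t)$. It follows that $|h(t)-[t]_+|\le2^{-q}$ on $[-1,1]$.

Replace every ReLU of the target by $h$. All pre-activations remain in $[-1,1]$. By induction, the output of the $j$-th neuron changes by at most $j2^{-q}$, so the output of the network changes by at most $\epsilon/4$.

Suppose that the first $j$ modified neurons have outputs $U_1/Q,\dots,U_j/Q$, where all polynomials have norm at most $1$ and degree at most $k_j$, and $Q\ge e^{-\lambda_j}$ on the ball. For $j=0$, take $Q=1$ and $k_0=\lambda_0=0$. The next pre-activation is $G/Q$, where
\[
G=(\bv_{j+1}^\top\bx+\beta_{j+1})\,Q+\sum_{i\le j}c_{j+1,i}\,U_i
\]
has norm at most $1$ and degree at most $k_j+1$. The next neuron outputs $\widehat U/\widehat V$, with $\widehat U=Q^DU(G/Q)$ and $\widehat V=Q^DV(G/Q)$. These are polynomials of norm at most $1$ and degree at most $D(k_j+1)$. Passing to the common denominator $Q\widehat V$ continues the induction, with
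\[
k_{j+1}+1=(D+1)(k_j+1),\qquad\lambda_{j+1}=(D+1)\lambda_j+Cq^3 .
\]
Thus $k_n+1$ and $\lambda_n$ are at most $q^{Cn}=K$. The pair $G,Q$ at $j=n$ is as required.
\end{proof}

\begin{proof}[Proof of \thmref{thm:networks}]
Apply \lemref{lem:test}, with $K$ in place of $k$, to the polynomials $P_z=(zQ-G)/5$. Our choice of $s$ gives $2\sqrt s\le\epsilon/4$ and $\nu\le\epsilon e^{-K}/20$. We use the notation $H_t,r_t,\hat r_t$ from \appref{app:main}. Here $\rho_t=\sign(r_t)[\,|r_t|-\epsilon\,]_+$.

If $\rho_t\ne0$, then $|\hat r_t|>\epsilon$. For every $z'$ within $2\sqrt s$ of $\clip(f_t)$, the number $z'-G(\bx_t)/Q(\bx_t)$ then has the sign of $r_t$ and magnitude at least $\epsilon/2$. Therefore $\sign(r_t)P_{z'}(\bx_t)\ge\epsilon e^{-K}/10$, and for every $t$,
\[
\rho_tH_t\ge\frac{\epsilon e^{-K}}{20}\,|\rho_t| .
\]
On the event of \thmref{thm:orthogonal}, this yields
\[
\frac1T\sum_t|\rho_t|\le\frac{Ce^K}\epsilon\cdot\frac{s^{-4K}}{\sqrt T}\le\frac{C(es)^K}\epsilon\le\frac{\epsilon^2}{16} .
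\]
Since $\hat r_t^2\le\epsilon^2+4|\rho_t|$, we get $\frac1T\sum_t\hat r_t^2\le3\epsilon/4$. The theorem now follows from \eqref{eq:batch}.
\end{proof}

\end{document}
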